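\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\U}{\mathcal{U}}

\title{A Short Proof of Convergence and Expected Complexity\\
for Stochastic Direct Search with Extrapolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Palmieri, Rinaldi and Shashaani introduced a stochastic direct search with
extrapolation for locally Lipschitz objectives. They proved that its refining
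subsequences converge almost surely to Clarke stationary points. They also
proved that it reaches an $(r,\varepsilon)$-Goldstein stationary point after
$\mathcal O(\max\{r^{-p},\varepsilon^{-p/(p-1)}\})$ iterations in expectation,
testing $\mathcal O(\varepsilon^{1-n})$ points per iteration. We give a short,
self-contained proof of these results from one estimate: over the entire run,
the expected number of iterations that poll a direction with descent slope at
least $s$ and nevertheless fail is $\mathcal O(s^{-p/(p-1)})$. The finiteness
of this number gives convergence, and its size gives the complexity. The proof
does not need the original assumption that the function estimates are
conditionally independent.
\end{abstract}

\section{Introduction}

Consider the problem
\[
  \min_{x\in\R^n} f(x),
\]
in which $f$ is locally Lipschitz and is observed only through random estimates
$\tilde f(x)$. For this problem, Palmieri, Rinaldi and Shashaani~\cite{PRS}
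proposed a direct search with extrapolation (DSE). It polls random unit
directions and accepts steps by a sufficient-decrease test of order
$p\in(1,2]$. Their main result has three parts: almost-sure Clarke stationarity
of the limits of refining subsequences \cite[Theorem~4.1]{PRS}, a bound on the
expected number of iterations needed for Goldstein stationarity
\cite[Corollary~5.1]{PRS}, and a bound on the expected number of tested points
\cite[Corollary~5.2]{PRS}. The aim of this note is a simpler proof of all three.

\subsection{Related Work}

The convergence proof in~\cite{PRS} follows Rinaldi, Vicente and
Zeffiro~\cite{RVZ}. A merit function shows that the stepsizes $\Delta_k$ satisfy
$\sum_k\E[\Delta_k^p]<\infty$. A tail bound and the Borel--Cantelli lemma then
show that the estimation errors are $o(\Delta_k)$; see \cite[Lemma~3.2]{RVZ} and
\cite[Lemma~4.5]{PRS}. We take from these papers the merit function, this way of
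applying the tail bound, and the passage to the Clarke derivative.

The complexity proof in~\cite{PRS} handles the noise by a second argument, which
feeds the renewal--reward theorem of Blanchet, Cartis, Menickelly and
Scheinberg~\cite{BCMS}. An alternative to renewal theory is to count successful
against unsuccessful iterations, as Gratton, Royer, Vicente and
Zhang~\cite{GRVZ} and Cartis and Scheinberg~\cite{CS} did for exact function
values. Recently Dzahini, Shashaani and Cartis \cite[Theorem~2.1]{DSC} obtained a
general stochastic stopping-time bound by counting over a bounded horizon. The
count that ends our complexity proof is of this kind, and we do not claim it as
new. The companion paper~\cite{SCD} uses summable probabilities of inaccurate
iterations to obtain almost-sure, rather than expected, bounds for smooth
problems.

The geometric ingredient is the descent direction of Goldstein~\cite{Gold},
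widened to a spherical cap as in \cite[Lemma~5.1]{PRS}. Related arguments with
exact function values appear in \cite[Appendix~F]{GH} and \cite[Section~5]{DY}.

\subsection{Contributions}

The shortest proof we know how to assemble from the literature is that
of~\cite{PRS}, with \cite[Theorem~2.1]{DSC} in place of the renewal--reward
theorem. Either theorem requires events that force success at small stepsizes
and have conditional probability above $1/2$. To supply them, \cite{PRS}
converts the tail bound into an accuracy level and a confidence level, forms a
joint event for directions and estimates, derives a stepsize threshold, and
bounds the probability of the joint event using independence. None of this work
is shared with the convergence proof.

We show that this construction can be omitted. The Borel--Cantelli series behind
the convergence theorem already contains the complexity bound, provided one
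records its sum as a function of the error threshold
(Lemma~\ref{lem:key}). That one sum accounts for all failures caused by noise or
by the sufficient-decrease term, and for all stepsizes exceeding the Goldstein
radius. Any other failure before stationarity means that every direction missed
a cap, and this event does not involve the current estimates. We also replace
the analysis of the merit function over the distribution of extrapolation depths
by one pathwise inequality.

The algorithm and the conditions on its parameters are unchanged, and the
independence hypothesis \cite[Assumption~3.2]{PRS} is dropped. Beyond elementary
probability and convexity, we use only the textbook properties of the Clarke
subdifferential stated in Section~\ref{sec:complexity}.

\subsection{Paper Structure}

Section~\ref{sec:algorithm} recalls the method and Section~\ref{sec:assumptions}
the hypotheses. Section~\ref{sec:convergence} proves the key estimate and the
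convergence theorem. Section~\ref{sec:complexity} deduces the complexity bounds,
and Section~\ref{sec:conclusions} concludes. The appendix proves two elementary
error bounds.

\section{Algorithm: Direct Search with Extrapolation}\label{sec:algorithm}

The inputs of DSE are deterministic: $X_0\in\R^n$, $\Delta_0>0$, $p\in(1,2]$,
$\theta>0$, $\gamma\in(0,1)$, and integers $\bar m\ge1$ and $\bar\imath\ge0$.
Let $\G_{k-1}$ be the history before iteration $k$, which determines the iterate
$X_k$ and the stepsize $\Delta_k$. Iteration $k$ has three steps.

\begin{enumerate}
\item Draw $D_{k,1},\dots,D_{k,\bar m}$, independent and uniform on the unit
sphere $\mathbb S^{n-1}$ given $\G_{k-1}$. The potential trial points are
\[
  X_{k,m}^{(i)}:=X_k+\gamma^{-i}\Delta_kD_{k,m},
  \qquad 1\le m\le\bar m,\quad 0\le i\le\bar\imath .
\]
Write $\tilde f_k$ and $\tilde f_{k,m}^{(i)}$ for the estimates of $f(X_k)$ and
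$f(X_{k,m}^{(i)})$. Direction $m$ \emph{passes at level} $i$ if
\begin{equation}\label{eq:test}
  \tilde f_k-\tilde f_{k,m}^{(i)}\ge\theta(\gamma^{-i}\Delta_k)^p .
\end{equation}

\item Test the directions in order at level $0$, until one passes. If none does,
the iteration is \emph{unsuccessful}. In that case set $H_k=-1$,
$D_k=D_{k,\bar m}$, $X_{k+1}=X_k$ and $\Delta_{k+1}=\gamma\Delta_k$.

\item Otherwise the iteration is \emph{successful}, and $D_k$ is the direction
that passed. Test it at levels $1,\dots,\bar\imath$, stopping at the first
failure. Let $H_k\ge0$ be the last level passed, and set
\[
  X_{k+1}=X_k+\gamma^{-H_k}\Delta_kD_k,
  \qquad
  \Delta_{k+1}=\gamma^{-\max\{1,H_k\}}\Delta_k .
\]
\end{enumerate}

Only one direction is extrapolated, so an iteration tests at most
$1+\bar m+\bar\imath$ points, including $X_k$. We write $\U$ for the set of
unsuccessful iterations and
$\F_{k-1}:=\G_{k-1}\vee\sigma(D_{k,1},\dots,D_{k,\bar m})\subseteq\G_k$. As
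in~\cite{PRS}, estimates are defined at all potential trial points, whether or
not the algorithm looks at them.

\section{Assumptions and Preliminaries}\label{sec:assumptions}

The three assumptions of this section come from~\cite{PRS} and are in force
throughout. Let $p':=p/(p-1)$.

\begin{assumption}[Compactness]\label{ass:compact}
Almost surely, all iterates belong to a fixed compact set $\mathcal C$.
\end{assumption}

A failure decreases the stepsize, and a success gives
$\Delta_{k+1}\le\gamma^{-1}\|X_{k+1}-X_k\|$. Hence
\[
  \Delta_k\le\bar\Delta:=\max\{\Delta_0,\gamma^{-1}\operatorname{diam}\mathcal C\}
  \qquad\text{for all }k.
\]
Let $L>0$ be a Lipschitz constant of $f$ on a neighborhood of the compact set
$\{x:\operatorname{dist}(x,\mathcal C)\le\bar\Delta\}$. Denote the estimation
errors by $e_k:=\tilde f_k-f(X_k)$ and
$e_{k,m}^{(i)}:=\tilde f_{k,m}^{(i)}-f(X_{k,m}^{(i)})$.

\begin{assumption}[$p$-tail]\label{ass:tail}
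There is $\varepsilon_h>0$ such that, for every $k$, each error $e$ among $e_k$
and the $e_{k,m}^{(i)}$ satisfies
\[
  \Pb\bigl(|e|\ge\alpha\Delta_k^p\mid\F_{k-1}\bigr)\le\varepsilon_h\,\alpha^{-p'}
  \qquad\text{for all }\alpha\ge\varepsilon_h .
\]
\end{assumption}

Put $N:=\bar m(\bar\imath+1)$ and
$a:=\max\{\varepsilon_h,\varepsilon_h^{1/p'}\}$. The error constants
of~\cite{PRS} are
\[
  \mu_h:=a+\int_a^\infty\varepsilon_h\,\alpha^{-p'}\,d\alpha,
  \qquad c_{\max}:=2N\mu_h .
\]
The noise enters our analysis only through the next lemma. It follows by
integration and a union bound, written out in Appendix~\ref{app:errors}.

\begin{lemma}[Maximal error]\label{lem:errors}
Let $E_k:=\max_{m,i}|e_k-e_{k,m}^{(i)}|$. For every $\alpha>0$,
\[
  \E[E_k\mid\F_{k-1}]\le c_{\max}\Delta_k^p,
  \qquad
  \Pb\bigl(E_k\ge\alpha\Delta_k^p\mid\F_{k-1}\bigr)\le2(c_{\max}/\alpha)^{p'} .
\]
\end{lemma}

\begin{assumption}[Parameters]\label{ass:parameters}
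For some $\eta>0$,
\[
  \Theta:=\eta(1-\gamma^p)-c_{\max}>0
  \qquad\text{and}\qquad
  \theta\ge\eta\max\{1,\gamma^{-p}-\gamma^p\}.
\]
\end{assumption}

In particular, $\theta\ge\eta>c_{\max}$.

\section{Main Convergence Result}\label{sec:convergence}

We use the bounded, nonnegative merit function
$\Phi_k:=f(X_k)-\min_{\mathcal C}f+\eta\Delta_k^p$, and set $S:=\Phi_0/\Theta$.

\begin{lemma}[Summability of the stepsizes]\label{lem:sum}
We have $\sum_{k\ge0}\E[\Delta_k^p]\le S$.
\end{lemma}

\begin{proof}
Every iteration satisfies
\begin{equation}\label{eq:pathwise}
  \eta\bigl(\Delta_{k+1}^p-\gamma^p\Delta_k^p\bigr)
  \le\theta\|X_{k+1}-X_k\|^p
  \le f(X_k)-f(X_{k+1})+E_k .
\end{equation}
On a failure this reads $0\le0\le E_k$. On a success, the second inequality
follows from the test~\eqref{eq:test} at the accepted point. The first reduces to
$\eta(\gamma^{-p}-\gamma^p)\le\theta$ if $H_k=0$. If $H_k\ge1$, it follows from
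$\eta\le\theta$ and $\Delta_{k+1}=\|X_{k+1}-X_k\|$.

Rearranging~\eqref{eq:pathwise} gives
$\Phi_k-\Phi_{k+1}\ge\eta(1-\gamma^p)\Delta_k^p-E_k$. By
Lemma~\ref{lem:errors}, $\E[\Phi_k]-\E[\Phi_{k+1}]\ge\Theta\,\E[\Delta_k^p]$.
Now sum over $k$.
\end{proof}

Define the best polled descent slope $\Gamma_k$ and the \emph{resolution} $R_k$
of the test by
\[
  \Gamma_k:=\max_{1\le m\le\bar m}\frac{f(X_k)-f(X_k+\Delta_kD_{k,m})}{\Delta_k},
  \qquad
  R_k:=\frac{\max\{\theta\Delta_k^p,\,E_k\}}{\Delta_k}.
\]
If all directions fail~\eqref{eq:test} at level $0$, then
$\Gamma_k\Delta_k<\theta\Delta_k^p+E_k$. Thus
\begin{equation}\label{eq:failure}
  k\in\U\quad\Longrightarrow\quad\Gamma_k<2R_k .
\end{equation}
The following estimate bounds the expected number of iterations with coarse
resolution. It yields both convergence and complexity.

\begin{lemma}[Key estimate]\label{lem:key}
For every $s>0$,
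\[
  \sum_{k\ge0}\Pb(R_k\ge s)\le2S\,(\theta/s)^{p'} .
\]
\end{lemma}

\begin{proof}
For every constant $\alpha>0$,
\[
  \Pb\bigl(R_k\ge\alpha\Delta_k^{p-1}\mid\F_{k-1}\bigr)\le2(\theta/\alpha)^{p'} .
\]
Indeed, for $\alpha\le\theta$ the right side exceeds $1$. For $\alpha>\theta$ the
event is $\{E_k\ge\alpha\Delta_k^p\}$, and we use Lemma~\ref{lem:errors} and
$c_{\max}<\theta$.

The stepsize $\Delta_k$ is $\F_{k-1}$-measurable and takes values in the
countable set $\Delta_0\gamma^{\mathbb Z}$. On each event $\{\Delta_k=\delta\}$
choose $\alpha=s\delta^{1-p}$. Since $(p-1)p'=p$, this gives
\[
  \Pb(R_k\ge s\mid\F_{k-1})\le2(\theta/s)^{p'}\Delta_k^p .
\]
Take expectations and apply Lemma~\ref{lem:sum}.
\end{proof}

\begin{definition}[Clarke stationarity]
A point $x$ is \emph{Clarke stationary} if
\[
  f^\circ(x;d):=\limsup_{y\to x,\ t\downarrow0}\frac{f(y+td)-f(y)}{t}\ge0
  \qquad\text{for all }d\in\R^n .
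\]
\end{definition}

A sequence of directions is \emph{dense} if every unit vector is the limit of a
subsequence. This is the sense used in~\cite{PRS}; for $n\ge2$ it is equivalent
to density of the set of terms.

\begin{theorem}[Almost-sure convergence]\label{thm:clarke}
With probability one, $\Delta_k\to0$, the set $\U$ is infinite, and the following
holds for every $V\subseteq\U$. If $(D_k)_{k\in V}$ is dense in
$\mathbb S^{n-1}$ and $X_k\to X^*$ along $V$, then $X^*$ is Clarke stationary.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:key} and the Borel--Cantelli lemma, applied with
$s=1,\frac12,\frac13,\dots$, give $R_k\to0$ almost surely. Fix such an outcome.
Then $\Delta_k\to0$, because $\theta\Delta_k^{p-1}\le R_k$. Since successes
increase the stepsize, $\U$ is infinite.

Given $V$ and a unit vector $d$, pass to a subsequence of $V$ along which
$D_k\to d$. Along it, \eqref{eq:failure} gives
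\[
  \frac{f(X_k+\Delta_kd)-f(X_k)}{\Delta_k}\ge-2R_k-L\|d-D_k\|\longrightarrow0 .
\]
Hence $f^\circ(X^*;d)\ge0$. Positive homogeneity extends this to all $d\in\R^n$.
\end{proof}

\section{Expected Complexity for Goldstein Stationarity}\label{sec:complexity}

The Clarke subdifferential is
$\partial_Cf(x):=\{g:\langle g,d\rangle\le f^\circ(x;d)\text{ for all }d\}$. We
use the following facts
\cite[Propositions~2.1.2 and~2.1.5, Theorem~2.3.7]{Clarke}. The set
$\partial_Cf(x)$ is nonempty, and its elements are bounded in norm by any
Lipschitz constant of $f$ near $x$. The map $\partial_Cf$ has a closed graph.
Finally, by Lebourg's mean value theorem, $f(y)-f(x)=\langle g,y-x\rangle$ for
some $g\in\partial_Cf(z)$ with $z$ on the segment $[x,y]$.

\begin{definition}[Goldstein stationarity]
For $r,\varepsilon>0$, let
$\partial_rf(x):=\operatorname{conv}\bigcup_{\|y-x\|\le r}\partial_Cf(y)$. The
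point $x$ is \emph{$(r,\varepsilon)$-Goldstein stationary} if
$\operatorname{dist}(0,\partial_rf(x))\le\varepsilon$. We write
$T=T_{r,\varepsilon}$ for the first $k$ at which $X_k$ has this property, with
$T=\infty$ if there is none.
\end{definition}

By Carath\'eodory's theorem, $\partial_rf$ inherits local boundedness and a
closed graph from $\partial_Cf$. So $\partial_rf(x)$ is compact, the
$(r,\varepsilon)$-stationary points form a closed set, and
$\{T>k\}\in\G_{k-1}$.

For $\rho\in(0,1)$ and a unit vector $u$, let $p_\rho$ be the uniform probability
of the cap $\{d\in\mathbb S^{n-1}:\langle d,u\rangle\ge\rho\}$. It does not
depend on $u$. Set
\[
  c_1:=\rho\varepsilon-L\sqrt{1-\rho^2},
  \qquad
  q:=1-(1-p_\rho)^{\bar m}.
\]
The next lemma is the geometric part of \cite[Lemma~5.1]{PRS}, with no estimates
involved.

\begin{lemma}[Polling a descent direction]\label{lem:cap}
On the event $\{T>k,\ \Delta_k\le r\}$, we have
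$\Pb(\Gamma_k<c_1\mid\G_{k-1})\le1-q$.
\end{lemma}

\begin{proof}
Condition on $\G_{k-1}$, so that $x=X_k$ and $t=\Delta_k\le r$ are fixed. Let
$g^*$ be the element of least norm of the compact convex set $\partial_rf(x)$.
Then $\|g^*\|>\varepsilon$, and $\langle g,g^*\rangle\ge\|g^*\|^2$ for all
$g\in\partial_rf(x)$. So $u:=-g^*/\|g^*\|$ satisfies
$\langle g,u\rangle\le-\varepsilon$ for all such $g$.

Let $d$ be a unit vector with $\lambda:=\langle d,u\rangle\ge\rho$. Lebourg's
theorem provides $g\in\partial_rf(x)$ with $\|g\|\le L$ and
\[
  \frac{f(x+td)-f(x)}{t}
  =\lambda\langle g,u\rangle+\langle g,d-\lambda u\rangle
  \le-\rho\varepsilon+L\sqrt{1-\rho^2}=-c_1 .
\]
Thus $\Gamma_k<c_1$ only if all $\bar m$ directions miss the cap around $u$.
\end{proof}

\begin{theorem}[Expected stopping time]\label{thm:complexity}
Suppose that $c_1>0$ and $q>1/2$, and let
$b:=\log_{1/\gamma}(\bar\Delta/\Delta_0)$. Then
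\begin{equation}\label{eq:main}
  \E[T_{r,\varepsilon}]
  \le\frac{b+4S\max\bigl\{r^{-p},\,(2\theta/c_1)^{p/(p-1)}\bigr\}}{2q-1}.
\end{equation}
\end{theorem}

\begin{proof}
Take $s:=\min\{\theta r^{p-1},\,c_1/2\}$. If $k\in\U$ and $R_k<s$, then
$\Delta_k<r$ by the definition of $R_k$, and $\Gamma_k<c_1$
by~\eqref{eq:failure}. Lemma~\ref{lem:cap} therefore gives
\begin{equation}\label{eq:split}
  \Pb(k\in\U,\ T>k)\le(1-q)\,\Pb(T>k)+\Pb(R_k\ge s).
\end{equation}
Fix an integer $K\ge1$, let $\tau:=\min\{T,K\}$, and let $F$ be the number of
failures among the first $\tau$ iterations. A failure multiplies the stepsize by
$\gamma$, and a success multiplies it by at least $\gamma^{-1}$. Hence
$\bar\Delta\ge\Delta_\tau\ge\gamma^{2F-\tau}\Delta_0$, that is, $\tau\le b+2F$.
Summing~\eqref{eq:split} over $k<K$ and using Lemma~\ref{lem:key}, we get
\[
  \E[\tau]\le b+2\,\E[F]\le b+2(1-q)\,\E[\tau]+4S(\theta/s)^{p'} .
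\]
Here $(\theta/s)^{p'}$ is the maximum in~\eqref{eq:main}. Solve for $\E[\tau]$,
which is finite, and let $K\to\infty$ by monotone convergence.
\end{proof}

It remains to choose $\rho$ and $\bar m$. We may assume $\varepsilon<L$, since
otherwise $T=0$. In the $\mathcal O$-notation below only $r$ and $\varepsilon$
vary, together with the choices of $\rho$ and $\bar m$. The quantities $n$, $p$,
$\theta$, $\bar\imath$, $L$, $b$ and an upper bound on $S$ are fixed.

\begin{corollary}[Iteration and tested-point complexity]\label{cor:rates}
Fix $q_0\in(1/2,1)$ and $\kappa\in(0,1/3]$. Whenever $\rho$ and $\bar m$ satisfy
$c_1\ge\kappa\varepsilon$ and $q\ge q_0$,
\[
  \E[T_{r,\varepsilon}]
  =\mathcal O\bigl(\max\{r^{-p},\varepsilon^{-p/(p-1)}\}\bigr).
\]
These conditions can be met with $\bar m=\mathcal O(\varepsilon^{1-n})$. For any
such choice, the expected number of points tested before iteration
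$T_{r,\varepsilon}$ is
\[
  \mathcal O\bigl(\varepsilon^{1-n}\max\{r^{-p},\varepsilon^{-p/(p-1)}\}\bigr).
\]
\end{corollary}

\begin{proof}
The first bound follows from~\eqref{eq:main}; the constant $b$ is absorbed
because $\varepsilon<L$.

To meet the conditions, choose $\rho$ with $\sqrt{1-\rho^2}=\varepsilon/(2L)$.
Then $\rho\ge\sqrt3/2$, so $c_1=(\rho-\frac12)\varepsilon\ge\varepsilon/3$.
Orthogonal projection onto $u^\perp$ does not increase area, and it maps the cap
around $u$ onto an $(n-1)$-dimensional ball of radius $\varepsilon/(2L)$. Hence
$p_\rho\ge\omega_n(\varepsilon/(2L))^{n-1}$, with $\omega_n>0$ depending only on
$n$. (For $n=1$, simply $p_\rho=1/2$.) Since $1-q\le\exp(-\bar mp_\rho)$, it
suffices to take
\[
  \bar m=\Bigl\lceil\frac1{p_\rho}\log\frac1{1-q_0}\Bigr\rceil
  =\mathcal O(\varepsilon^{1-n}).
\]
Finally, at most $(1+\bar m+\bar\imath)\,T$ points are tested before iteration
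$T$.
\end{proof}

\begin{remark}[Comparison with the original statements]
Theorem~\ref{thm:clarke} contains \cite[Theorem~4.1]{PRS} and holds for every
$\bar m\ge1$. Corollaries~5.1 and~5.2 of~\cite{PRS} require
$\beta[1-(1-\beta p_\rho)^{\bar m}]\ge q_0$ for a confidence level
$\beta\in(0,1)$. The left side is at most $q$, so this implies our condition
$q\ge q_0$. Their proofs also take $c_1$ of order $\varepsilon$. Thus
Corollary~\ref{cor:rates} contains both results, although the hidden constants
differ.

The convention on uniformity is also the same. The constant $c_{\max}$ grows
with $\bar m$, and \cite[Remark~5.2]{PRS} keeps it bounded by making the
estimates more accurate, which is possible because $\mu_h\to0$ as
$\varepsilon_h\to0$. This keeps $\theta$ and $S$ bounded as $\varepsilon\to0$.
The explicit bound~\eqref{eq:main} needs no such convention.
\end{remark}

\section{Conclusions}\label{sec:conclusions}

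Convergence and expected complexity of DSE both follow from the bound
$\sum_k\Pb(R_k\ge s)\le2S(\theta/s)^{p/(p-1)}$. Letting $s\downarrow0$ gives
Clarke stationarity, and the single choice $s=\min\{\theta r^{p-1},c_1/2\}$ gives
both terms of the Goldstein rate.

The oracle was used only through Lemma~\ref{lem:errors}, whose conclusions
concern differences of errors and allow any dependence within an iteration. The
results therefore also hold for common-random-number estimators that satisfy
those two inequalities. Such estimators are among the extensions proposed
in~\cite{PRS}. The argument does not improve the factor $\varepsilon^{1-n}$,
which comes from the size of the cap.

\appendix
\section{Proof of the Error Bounds}\label{app:errors}

\begin{proof}[Proof of Lemma~\ref{lem:errors}]
Let $e$ be any one of the $N+1$ errors of iteration $k$. Bounding the integrand
by $1$ on $[0,a]$ and by Assumption~\ref{ass:tail} beyond $a$ gives
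\[
  \E\bigl[\,|e|\mid\F_{k-1}\bigr]
  =\Delta_k^p\int_0^\infty\Pb\bigl(|e|\ge\alpha\Delta_k^p\mid\F_{k-1}\bigr)\,d\alpha
  \le\mu_h\Delta_k^p .
\]
Since $E_k\le\sum_{m,i}\bigl(|e_k|+|e_{k,m}^{(i)}|\bigr)$, the first bound
follows.

The second bound is trivial for $\alpha<c_{\max}$. Otherwise
$\alpha/2\ge\mu_h\ge a\ge\varepsilon_h$. If $E_k\ge\alpha\Delta_k^p$, then one of
the $N+1$ errors has modulus at least $(\alpha/2)\Delta_k^p$. By
Assumption~\ref{ass:tail}, a union bound and $\varepsilon_h\le a^{p'}$, this has
conditional probability at most
\[
  (N+1)\,\varepsilon_h\,(2/\alpha)^{p'}
  \le2N\,(2a/\alpha)^{p'}
  \le2\,(c_{\max}/\alpha)^{p'} .\qedhere
\]
\end{proof}

\end{document}
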